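# Exact Controllability of a Connected Team of Small Spherical Agents through a Single Active Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much of a multi-agent team can be controlled through one of its members. The agents are spheres in $\mathbb R^n$, $n\ge2$, with second-order dynamics and scalar masses. They run the protocol of Verginis and Dimarogonas, which combines collision and connectivity barriers with adaptive damping. The only input is the goal signal of one agent, on which no bound is imposed. We assume that the radii are small compared with the sensing ranges, with a threshold independent of the control gains. For every connected graph, we prove that any safe state can be steered exactly, in any prescribed time, to any safe state in which the passive agents are separated and mutually within the smallest sensing range, with margins of the order of the radii. If the damping gains are constant, every safe state can be reached. A three-agent example shows that under fast adaptation the range restriction is asymptotically sharp.

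## I. INTRODUCTION

A common way to serve the individual tasks of a connected team is to let its members take turns. An active agent heads for its goal, the passive agents follow under potential fields, and the roles then change [1]–[3]. In [1], the agents are spheres with uncertain second-order dynamics, and barrier potentials rule out collisions and broken links. The active agent reaches its goal from every safe initial condition, but the analysis leaves the arrangement of the passive agents undetermined. This suggests a question: can a single active agent place the others as well, so that no change of roles is needed?

Network controllability results suggest that the answer should depend on the graph. A linear consensus network is uncontrollable if a nontrivial graph symmetry fixes the leader [4], and such symmetries also obstruct flatness of nonlinear consensus networks at synchronized equilibria [5]. For particles on a line, controllability through one particle is known for periodic chains with a generic potential [6]. It is also known for polynomial networks whose particles can be told apart by their links or potentials [7]. These results do not prescribe the control time.

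The closest results concern singular interactions. Dorsz and Glass [8] control a point-vortex system through one vortex. Mertz, Nersesyan and Rissel [9] prove exact controllability in any time for a broad class of first-order systems of point particles. In both works, the controlled particle can approach every other particle from every side. The barriers of [1] remove this possibility. The active agent may be enclosed by other bodies or pinned by its own links, and most of the team may be out of its reach.

In this paper, we show that one agent nevertheless suffices on *every* connected graph, provided that $n\ge2$, the masses are scalar, the radii are sufficiently small, and the input is unrestricted. Identical agents on symmetric graphs are included.

- With the adaptive law of [1], every safe state can be steered exactly, in any time, to every *gathered* state (Theorem 1). Gathered means that all distances between passive agents lie in $(4r,\underline d-2r)$, where $r$ is the largest radius and $\underline d$ the smallest sensing range.
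- With constant damping gains, however large, every safe state can be steered exactly to every other in any time (Theorem 2).
- With fast adaptation, the latter conclusion can fail, and $\underline d-2r$ cannot be replaced by $(1+\varepsilon)\underline d$ for any $\varepsilon>0$ (Theorem 3).

Short pushes at close distance, a topological argument for exactness, and time reversal are used in [9], and convexification by fast motion is used in [8]. Lemmas 1 and 5 and the proof of Theorem 2 adapt these ideas. The main new step is to bring the whole team within reach (Lemmas 2–4). It relies on an estimate for short bursts of force that remains valid when arbitrarily many barriers act at once. The first-order motions that open contacts are in the spirit of those used for hard-sphere configuration spaces [10].

Section II fixes notation and Section III states the problem. Section IV proves the controllability theorems, Section V gives the example, and Section VI lists open questions.

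## II. NOTATION AND PRELIMINARIES

### A. Notation

The Euclidean norm is $|\cdot|$, and $B(p,\rho)$, $\bar B(p,\rho)$ are open and closed balls. We fix orthonormal vectors $e,\bar e\in\mathbb R^n$. We call $e$ the upward direction, and vectors orthogonal to $e$ horizontal.

### B. Configurations of Points

By Hardt's theorem [11], a continuous semialgebraic function $\chi:X\to\mathbb R$ is a trivial fibration over $[t_0,\infty)$ for some $t_0$. Hence $\{\chi<t\}$ is homeomorphic to $X$ for $t>t_0$.

We apply this to the space $X$ of $m\ge2$ distinct labeled points in $\mathbb R^n$, with $\chi$ the ratio of their largest to their smallest distance. Since $X$ is path connected for $n\geq2$, so is $\{\chi<t\}$ for all large $t$.

## III. PROBLEM FORMULATION

Consider $N\ge2$ spherical agents in $\mathbb R^n$, $n\ge2$, with centers $x_i$, radii $r_i$, masses $b_i>0$ and sensing ranges $d_i$. Put
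$$r=\max_i r_i,\qquad \alpha=\min_i r_i/r,\qquad d_{ij}=\min\{d_i,d_j\},\qquad \underline d=\min_i d_i .$$
Let $\mathcal E$ be the edge set of any connected graph on the agents. The *safe set* is
$$\Omega=\{x:\ |x_i-x_j|>r_i+r_j\ \ \forall i\ne j,\quad |x_i-x_j|<d_{ij}\ \ \forall\{i,j\}\in\mathcal E\}.$$
With $U(x)=\sum_{i<j}U_{ij}(|x_i-x_j|)$, the closed loop of [1] for inertia matrices $b_iI_n$ is
$$
\begin{aligned}
\dot x_i&=v_i,\qquad \dot{\hat a}_i=\mu_{a,i}\bar f_i(x_i)|v_i|^2,\\
b_i\dot v_i&=-\nabla_{x_i}U-f_i(x_i,v_i)-\big(\hat a_i\bar f_i(x_i)+\mu_i\big)v_i-\mathsf{md}_i\,\mu_{c,i}(x_i-c_i).
\end{aligned}\tag{1}
$$
Here $c_i$ is the goal, $\mathsf{md}_i\in\{0,1\}$ is the mode, $\mu_i,\mu_{c,i}>0$, and $\mu_{a,i}\ge0$.

**Assumption 1.** Each $U_{ij}$ is nonnegative and has a locally Lipschitz derivative on the interval of distances allowed for its pair. As $\rho\downarrow r_i+r_j$, both $U_{ij}(\rho)$ and $-U_{ij}'(\rho)$ tend to $+\infty$. For $\{i,j\}\in\mathcal E$, both $U_{ij}(\rho)$ and $U'_{ij}(\rho)$ tend to $+\infty$ as $\rho\uparrow d_{ij}$.

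**Assumption 2.** The functions $f_i$ and $\bar f_i\ge0$ are locally Lipschitz, and $|f_i(x_i,v_i)|\le a_i\bar f_i(x_i)|v_i|$ for some constants $a_i$.

Assumption 1 covers the potentials of [1], namely
$$U_{ij}(\rho)=\frac{\mu_{\rm col}}{\beta_{\rm col}(\rho^2-(r_i+r_j)^2)}+\frac{\mu_{\rm con}}{\beta_{\rm con}(d_{ij}^2-\rho^2)}.\tag{2}$$
The second term is present only for edges. Each $\beta$ is $C^1$ and consists of a strictly increasing polynomial vanishing at zero, followed by a constant.

We fix $\mathsf{md}_1=1$ and $\mathsf{md}_i=0$ for $i\in\mathcal F=\{2,\dots,N\}$. We call agent 1 the *leader* and the others *followers*. The input is a piecewise continuous goal signal $c_1(t)$. Solving (1) for $c_1$ shows that this is equivalent to prescribing a $C^1$, piecewise $C^2$ path $x_1(t)$ with the given initial position and velocity.

**Definition 1.** A state $(x,v)$ is *safe* if $x\in\Omega$. It is *gathered* if, in addition,
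$$4r<|x_i-x_j|<\underline d-2r\qquad\text{for all distinct }i,j\in\mathcal F.\tag{3}$$

**Problem 1.** Given $T>0$ and two safe states, find $c_1(\cdot)$ that takes the first to the second at time $T$, with $x(t)\in\Omega$ throughout. The initial gains $\hat a_i$ are arbitrary, and their final values are not prescribed.

## IV. MAIN RESULTS

The solution has three stages: (i) the leader accelerates until the team trails behind it in a thin column; (ii) it works down the column, separating and collecting the followers; (iii) it steers the gathered team exactly. We first develop the maneuvers used in (i) and (ii).

Choose units so that $\underline d=1$ and $\sum_{i\in\mathcal F}b_i=1$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They depend only on $n$, $N$, $\alpha$, the masses and the sensing ranges. The radius $r$ is taken small after these constants have been fixed.

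A set of configurations is reached *quickly* if it can be reached in less than any given time, with no condition on the final velocities and gains. All lemmas allow arbitrary initial velocities and gains, so they can be applied in succession.

### A. Pushes and Bursts

The leader's *cell* at $x\in\Omega$ is the connected component of $\{p:(p,x_2,\dots,x_N)\in\Omega\}$ that contains $x_1$. Put $R_k=r_1+r_k$.

**Definition 2.** Follower $k$ is *exposed* along a unit vector $\nu$ if the point $p=x_k-R_k\nu$ has two properties. It strictly satisfies all constraints on the leader except the collision constraint with $k$, and $p-\eta\nu$ lies in the cell for all small $\eta>0$.

Exposure is an open condition on $x$.

**Lemma 1.** *Let $x:[0,\tau]\to\Omega$ have a continuous leader path. Suppose that the followers satisfy (1) with finitely many added forces $\lambda_l(t)\nu_l$, acting on followers $k_l$. Suppose that each $\lambda_l\geq0$ is continuous and that $k_l$ is exposed along $\nu_l$ throughout. Then, for any initial leader velocity, (1) has safe trajectories with the same remaining initial data whose duration and final configuration are arbitrarily close to $\tau$ and $x(\tau)$.*

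*Proof.* Without added forces, approximate $x_1$ uniformly by smooth paths with the required initial data and use continuous dependence. We may thus work with continuous leader paths. In particular, the leader can move anywhere in its cell while the followers' positions, velocities and gains change arbitrarily little. Indeed, the forces along a fixed path are bounded, and the path can be traversed arbitrarily fast.

Let $k$ be exposed along $\nu$, and let $I>0$. Move the leader to $x_k-(R_k+\eta)\nu$, keep this offset from agent $k$ for a time $I/|U'_{1k}(R_k+\eta)|$, and move back. During the hold, the leader gives $k$ the momentum $I\nu$. As $\eta\to0$, the duration of the hold tends to zero and all other forces on the followers stay bounded. For each $\eta$, the two transits can be made negligible. Thus the impulse $I\nu$ is realized with arbitrarily small error and duration.

Finally, replace the added forces by their integrals over a fine time mesh, applied as impulses. By Grönwall's inequality, the resulting motions converge uniformly to the given one, so exposure persists for a fine mesh. Realize these finitely many impulses as above. ∎

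The *shape* of $x$ is $q=(q_i)_{i\in\mathcal F}$, where $q_i=x_i-x_1$. We put $q_1=0$, and call $h_i=e^\top q_i$ the *height* of agent $i$. Let $\bar Q$ be the set of shapes satisfying the non-strict versions of the safety constraints. It is compact because the graph is connected. On shapes we use
$$\langle\xi,\zeta\rangle=\sum_{i\in\mathcal F}b_i\xi_i^\top\zeta_i,\qquad \|\xi\|^2=\langle\xi,\xi\rangle .$$

At $q\in\bar Q$, a pair is a *contact* if its distance is $r_i+r_j$, and an edge is *taut* if its length is $d_{ij}$. The *rate* of a pair in the direction $\xi$, with $\xi_1=0$, is
$$(q_i-q_j)^\top(\xi_i-\xi_j)/|q_i-q_j|.$$
We call $\xi$ *inward* if all contacts have positive rate and all taut edges have negative rate.

The connected components of the contact graph are called *clusters*. Choose one representative in each, and let $o(i)$ be the representative for agent $i$, with $o(1)=1$. Then $|q_i-q_{o(i)}|\le2Nr$. In the direction $\zeta_i=q_i-2q_{o(i)}$, contacts have rate $r_i+r_j$, and taut edges have rate at most $-1+8Nr\le-1/2$. Adding $3\eta\zeta$ to a given direction therefore yields the following rule.

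**(R)** *If $\xi^0$ gives contacts nonnegative rates and taut edges rates at most $\eta$, where $\eta>0$, then there is an inward $\xi$ with $\|\xi-\xi^0\|\le C\eta$.*

We use two kinds of acceleration $F$, both with $\|F\|=1$.

- The *pull* $F^{\rm g}=(-e,\dots,-e)$ is *available* at every shape.
- A *push* has the single nonzero component $F_k=\nu/\sqrt{b_k}$. It is *available* at $q^*\in\bar Q$ if $k$ is exposed along $\nu$ at all safe shapes near $q^*$.

**Lemma 2.** *Let $K\subset\bar Q$ be compact, let $\theta>0$, and let $\Psi$ be the maximum of finitely many linear forms $\langle\psi,\cdot\rangle$. Suppose that at every $q^*\in K$ there are a maximizing $\psi$, an available $F$ and an inward $\xi$ such that*
$$\|\xi\|\le1,\qquad\langle F,\xi\rangle\ge\theta,\qquad\text{and either }\ \psi=F\ \text{ or }\ \|\psi-\xi\|\le\theta/8 .$$
*Then, from every safe state with shape $q\in K$, one can quickly reach a shape $q^+\notin K$, as close to $K$ as desired, with*
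$$\Psi(q^+)-\Psi(q)\ge\frac{\theta^2}{16}\|q^+-q\|.\tag{4}$$

*Proof.* Note that $\theta\le1$. Fix $R>0$ and $q^*\in K$. Let $s_0\le1/2$ be small and put $\sigma=s_0^2$. Start from a safe state with $|x_1|\le R$ and $\|q-q^*\|\le\sigma$. Below, $o(1)$ refers to $\Lambda\to\infty$ with this initial state fixed.

For a pull, let $x_1(t)=x_1(0)+\Lambda^2t^2e/2$. For a push, keep $x_1$ fixed and add the force $\Lambda^2\sqrt{b_k}\,\nu$ on agent $k$. In the time $s=\Lambda t$, both cases give
$$q''=F-\Lambda^{-2}\operatorname{grad}U+\phi,\qquad q'(0)=o(1),$$
where the gradient refers to $\langle\cdot,\cdot\rangle$ and
$$\phi_i=-\Lambda^{-2}b_i^{-1}\big(f_i+(\hat a_i\bar f_i+\mu_i)v_i\big).$$

While $s\le s_0$ and $\|q'\|\le1$, the positions lie in a bounded set determined by $R$. Moreover, $v_i=O(\Lambda)$ and $\hat a_i-\hat a_i(0)=O(\Lambda s)$. Hence $\|\phi\|\le Ls+o(1)$, where $L$ depends on $R$ and the system but not on the initial state. Choose $s_0$ with $Ls_0<\theta^2/8$.

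The energy $E=\frac12\|q'\|^2+\Lambda^{-2}U$ satisfies $E(0)=o(1)$ and, for large $\Lambda$,
$$E'=\langle F+\phi,q'\rangle\le\tfrac98\sqrt{2E}.\tag{5}$$
Thus $\|q'\|\le\sqrt{2E}\le\frac98s+o(1)<1$, and $U$ stays bounded. The motion therefore exists and is safe on $[0,s_0]$, and the path of $q$ has length less than $\sigma$.

Take $\sigma$ small enough for the following to hold at safe shapes within $2\sigma$ of $q^*$. Every pair that is a contact or a taut edge at $q^*$ contributes a nonnegative term to $-\langle\xi,\operatorname{grad}U\rangle$; this follows from Assumption 1 because $\xi$ is inward. The other pairs contribute bounded terms. In the case of a push, agent $k$ is exposed along $\nu$.

It follows that $\langle\xi,q''\rangle\ge3\theta/4$ for large $\Lambda$. Writing $\Delta q=q(s_0)-q(0)$, we obtain
$$\langle\xi,\Delta q\rangle>\frac{\theta\sigma}4,\qquad E(s_0)\ge\frac12\langle\xi,q'(s_0)\rangle^2\ge\frac{9\theta^2\sigma}{32}-o(1).$$
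Integrating the equality in (5) gives
$$\langle F,\Delta q\rangle\ge E(s_0)-E(0)-\frac{\theta^2\sigma}{8}>\frac{\theta^2\sigma}{8}.$$
Under either hypothesis on $\psi$, we conclude that
$$\langle\psi,\Delta q\rangle>\theta^2\sigma/8,\qquad\|\Delta q\|<\sigma,\qquad|\Delta x_1|<\sigma .$$
By Lemma 1, a true trajectory of arbitrarily short duration satisfies the same strict inequalities. On a small enough neighborhood of $q^*$ we have $\Psi\le\langle\psi,\cdot\rangle+\theta^2\sigma/16$. A burst starting there increases $\Psi$ by at least $\theta^2\sigma/16$.

Now take $R=|x_1(0)|+16\theta^{-2}(\max_{\bar Q}\Psi-\min_{\bar Q}\Psi)$. Cover $K$ by finitely many of these neighborhoods, and apply bursts while the shape is in $K$. The sum of their values of $\sigma$ is at most $16\theta^{-2}$ times the increase of $\Psi$. Hence each burst starts with $|x_1|\le R$, the process stops after finitely many bursts, and (4) holds. The finitely many values of $\sigma$ can be chosen arbitrarily small, so $q^+$ is as close to $K$ as desired. ∎

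### B. Forming a Column

Pulling acts like gravity in the leader's frame. Followers may come to rest on one another or on the leader, and the next proof accounts for both possibilities.

**Lemma 3.** *For small $r$, from every safe state one can quickly reach a shape such that $|q_i+\ell_ie|\le C\sqrt r$ for all $i\in\mathcal F$ and some numbers $\ell_i\ge1$.*

*Proof.* For $q\in\bar Q$, give edges the length $d_{ij}$ and contacts the length zero. Let $\ell_i(q)$ be the resulting shortest-path distance from 1 to $i$, and put
$$\delta(q)=\max_{i\in\mathcal F}|q_i+\ell_i(q)e|.$$
The direction $\xi^0_i=-\ell_ie-q_{o(i)}$ is constant on clusters and has $\xi_1^0=0$. Since $|\ell_i-\ell_j|\le d_{ij}$ on edges, it gives taut edges a rate of at most $4Nr$. Also,
$$\langle F^{\rm g},\xi^0\rangle\ge\sum_{i\in\mathcal F} b_i(\ell_i+h_i)-Cr .$$
From $|q_i|\le\ell_i+2Nr$ and $\ell_i\le C$ we get
$$\ell_i+h_i+2Nr\ge0,\qquad|q_i+\ell_ie|^2\le C(\ell_i+h_i+2Nr)+Cr .$$
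By (R), there is thus an inward $\xi$ with
$$\|\xi\|\le C,\qquad\langle F^{\rm g},\xi\rangle\ge\kappa\,\delta(q)^2-Cr.\tag{6}$$

Fix the initial state and $\tau>0$. Let $\Psi=\langle F^{\rm g},\cdot\rangle$, and let $\Psi^*$ be its supremum over the shapes reachable in time less than $\tau$. Let $q^*\in\bar Q$ be a limit of a maximizing sequence. We claim that
$$\langle F^{\rm g},\xi\rangle\le0\quad\text{for every }\xi\text{ that is inward at }q^*.\tag{7}$$
Otherwise, the same $\xi$ would be inward on a small closed ball about $q^*$ in $\bar Q$. Lemma 2 would then improve all late members of the sequence by a fixed amount, within the remaining time. This proves (7), and (6) gives $\delta(q^*)\le C\sqrt r$.

It remains to show that $A_0=\{i\in\mathcal F:\ell_i(q^*)=0\}$ is empty. Indeed, all $\ell_i(q^*)$ are then at least 1, and late members of the sequence have the required form.

Suppose that $A_0\ne\emptyset$, and let $k$ be its lowest member. If $h_k\le0$, moving $k$ alone downward gives all its contacts nonnegative rates. Its taut edges lead to agents of height at most $-1+C\sqrt r$, so they have negative rates. By (R), with $\eta$ arbitrarily small, this contradicts (7). Hence all members of $A_0$ are strictly higher than the leader.

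We now let the leader step out from under them. Fix a small $\omega\le1/6$, and take $r$ small relative to $\omega$. A late member $q$ of the maximizing sequence has the following properties:

- $h_i>0$ and $|q_i|<\omega/4$ for $i\in A_0$;
- $h_j<-1/2$ for all other followers;
- the horizontal parts of all $q_i$ have norm less than $\omega/4$.

Move the leader rapidly from $0$ to $-4\omega^2e$, and then to $\omega\bar e-4\omega^2e$. The first leg moves away from the members of $A_0$. On the second leg, their vertical distance from the leader exceeds $4\omega^2>2r$. Their distances from the leader stay below 1.

For any other follower $j$, the distance stays above $1/4$ and decreases on the first leg. At a point $p$ of the second leg,
$$|q_j-p|^2\le|q_j|^2-4\omega^2+\tfrac12\omega^2+\omega^2+16\omega^4<|q_j|^2 .$$
The move is therefore safe. It leads to a shape $\tilde q$ with $\Psi(\tilde q)\ge\Psi^*-5\omega^2$.

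On $K=\{q\in\bar Q:\max_i|q_i-\tilde q_i|\le\omega/2\}$, every follower has $\bar e^\top q_i\le-\omega/4$. No follower touches the leader there, so all $\ell_i(q)\ge1$. Since $|q_k|\le3\omega$, we have $\delta\ge1/2$ on $K$. By (6), Lemma 2 applies with $\theta$ independent of $\omega$ and $r$, and it increases $\Psi$ by at least $\kappa\omega$. For $\omega<\kappa/5$, this contradicts the definition of $\Psi^*$. ∎

### C. Gathering the Team

**Lemma 4.** *For small $r$, a gathered state can be reached quickly from every safe state.*

*Proof.* Call a shape a *column* if all followers have height at most $-2/5$ and horizontal part of norm at most $C\sqrt r$. Let
$$Z=\{p:\ |p-(e^\top p)e|\le1/8,\ \ -3/4\le e^\top p\le-1/4\}.$$
In a safe column, the leader can descend to $-e/4$, and the top face of $Z$ is clear of followers. Every point of $Z$ strictly satisfies the leader's edge constraints. Indeed, its vertical distance from a neighbor $j$ is at most $\max\{d_{1j}-1/4,\,7/20\}=d_{1j}-1/4$, and its horizontal distance is less than $1/4$.

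We proceed in rounds. Each starts from a column whose highest follower has height within $r$ of $-1/2$. Lemma 3, followed by a descent of the leader, provides the first such column.

Put $\gamma=1/(8N)$ and list the followers by decreasing height. Let $A$ consist of those before the first height gap larger than $\gamma$, with $A=\mathcal F$ if there is no such gap.

*Step 1: separating $A$.* Write $w_i=\bar e^\top q_i$. We will make the numbers $w_i$, $i\in A$, differ pairwise by at least $9r$, while changing each $q_i$ by at most $Cr$. All shapes considered in this step are therefore columns in which $A$ has heights in $[-2/3,-2/5]$ and lies at least $\gamma/2$ above the other followers.

Let $D_m=3rM^{N-m}$, with a constant $M\ge3$ chosen below. Suppose that $A$ is partitioned into $m$ blocks, and that $|w_i-w_j|\ge D_m$ for agents in different blocks. This is trivial for $m=1$. If $m<|A|$, choose a block $J$ with at least two members and put
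$$\Psi(q)=\frac12\sum_{j\in J}b_j|w_j-\bar w| ,$$
where $\bar w$ is the mass-weighted mean over $J$. Let $K\subset\bar Q$ consist of the shapes in which each $q_i$ is within $D_m/4$ of its present value. On $K$, different blocks are separated in the direction $\bar e$ by at least $D_m/2>4r$.

We check the hypotheses of Lemma 2 at $q^*\in K$. Choose signs $s_j=\pm1$, $j\in J$, not all equal, with $s_j(w_j-\bar w)\ge0$. Let $\bar s$ be their mass-weighted mean, and set
$$\psi_j=\tfrac12(s_j-\bar s)\bar e\quad(j\in J),\qquad\psi_j=0\quad(j\notin J).$$
The function $\Psi$ is the maximum of the forms $\langle\psi,\cdot\rangle$ over all sign choices, and our choice is maximizing at $q^*$. Moreover, $\|\psi\|\le1/2$.

Members of $J$ touch only one another, and $(s_i-s_j)(w_i-w_j)\ge0$. Hence $\psi$ gives contacts nonnegative rates. Taut edges have rates at most $C\sqrt r$, because $\psi$ is horizontal and the shape is a column. By (R), there is an inward $\xi$ with $\|\xi-\psi\|\le C\sqrt r$.

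Choose $k\in J$ maximizing $h_k+r_k$, and let $\beta=\alpha/4$. Let $u$ be a unit vector with $|u-e|\le\beta$. For $j\in J\setminus\{k\}$ and $D=|q_j-q_k|$, we have $u^\top(q_j-q_k)\le R_k-R_j+\beta D$. Since $D\ge r_j+r_k$,
$$
\begin{aligned}
|q_k+R_ku-q_j|^2-R_j^2&\ge D^2-(r_k-r_j)^2-2\beta R_kD\\
&\ge D(2\alpha r-4\beta r)>0 .
\end{aligned}\tag{8}
$$

Consider the path that crosses the top face of $Z$, descends vertically to $q_k+R_ke$, and follows the short spherical arc to $q_k+R_ku$. All constraints on the leader, except the collision constraint with $k$, hold strictly along it. For members of $J$, this follows from the choice of $k$ and from (8). For the other followers, it follows from the horizontal and vertical gaps. The path can be lifted slightly off the sphere and adjusted to nearby shapes. Thus the push on $k$ along $-u$ is available at $q^*$.

Take $u=e\cos\beta-s_k\bar e\sin\beta$. Both signs occur in $J$, so this push satisfies
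$$\langle F,\psi\rangle=\tfrac12\sqrt{b_k}\,(1-s_k\bar s)\sin\beta\ \ge\ \Big(\min_{i\in\mathcal F}b_i\Big)^{3/2}\sin\beta=:2\theta .$$
For small $r$, all hypotheses of Lemma 2 now hold. We can leave $K$ with each $q_i$ changed by at most $D_m/3$, and (4) gives $\Psi\ge\kappa D_m$.

Consequently, two consecutive values among the $w_j$, $j\in J$, differ by at least $\kappa_0D_m$, where $\kappa_0>0$ does not depend on $M$ or $r$. Split $J$ at this gap. The old blocks remain $D_m/3$ apart, so $M=\max\{3,1/\kappa_0\}$ gives the induction hypothesis for $m+1$.

The induction ends with singleton blocks at separation $D_{|A|}\ge9r$, and the total displacement is at most $Cr$. If $A=\mathcal F$, the state is gathered.

*Step 2: lowering $A$.* Otherwise, let $H$ be the largest height of a follower outside $A$. In the present coordinates, consider the straight path $\bar x(s)$, $0\le s\le1$, on which:

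- the members of $A$ descend vertically to height $H+\gamma/4$;
- the leader descends to height $H+\gamma/4+1/2<0$;
- the other followers stay fixed.

Distances between moving and fixed agents decrease and remain at least $\gamma/4$. Distances between moving agents stay in $[9r,1)$. Hence the path is safe.

All shapes on this path are columns. The balls $\bar B(q_k,R_k)$, $k\in A$, lie inside $Z$, have disjoint horizontal projections, and stay clear of the corresponding balls of the other followers. Every member of $A$ is therefore exposed in every direction.

Let the leader follow $\bar x_1(t^2/\tau^2)$, and prescribe $x_k(t)=\bar x_k(t^2/\tau^2)+tv_k(0)$ for $k\in A$. Let the other followers obey (1). The forces on them are bounded near the path, so they move by $O(\tau)$ as $\tau\to0$. The added forces needed on $A$ are continuous, and they are nonnegative combinations of the positive and negative coordinate directions. By Lemma 1, we can quickly get arbitrarily close to $\bar x(1)$.

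This starts a new round, in which $A$ is strictly larger. After at most $N-1$ rounds, the team is gathered. ∎

### D. Exact Steering

**Lemma 5.** *For small $r$, any gathered state can be steered exactly to any other in any prescribed positive time.*

*Proof.* Let $Y$ be the set of $y=(x_2,\dots,x_N)$ satisfying (3). For $N\ge3$, a configuration $y$ has a dilate in $Y$ exactly when $\chi(y)<(1-2r)/(4r)$. The admissible dilation factors form an interval whose endpoints depend continuously on $y$. By Section II-B, $Y$ is nonempty and path connected for small $r$. For $N=2$, this is immediate.

For $y\in Y$, the balls $\bar B(x_k,R_k)$ are disjoint and lie in the open convex set $\bigcap_{\{1,j\}\in\mathcal E}B(x_j,d_{1j})$. Their complement $\mathcal C(y)$ in this set is connected because $n\ge2$. It is therefore the leader's cell, and every follower is exposed in every direction.

Put $G(y,p)=-\nabla_yU(p,y)$. Every nonzero linear functional is unbounded above on $G(y,\mathcal C(y))$, as one sees by approaching a suitable follower from a suitable side. Therefore
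$$\operatorname{conv}G(y,\mathcal C(y))=\mathbb R^{n(N-1)}.\tag{9}$$

On the prescribed time interval, choose a $C^2$ curve $y_0$ in $Y$ with the required initial and final positions and velocities. For $z\in\mathbb R^{2n(N-1)}$, $|z|\le\varepsilon$, add the cubic polynomial that keeps the initial data and shifts the final data by $z$. Call the result $y_z$. Integrating the adaptation law along $y_z$ determines the barrier force $\Gamma_z(t)$ that (1) requires for this motion. It is continuous in $(t,z)$.

By (9), each $\Gamma_0(t)$ is interior to the convex hull of finitely many vectors $G(y_0(t),p_l)$. It is a convex combination of them with positive weights. Since these vectors span affinely, the weights extend continuously to nearby data.

For small $\varepsilon$, compactness thus gives a finite partition of the time interval such that, on each piece,
$$\Gamma_z(t)=\sum_l\lambda_l(t,z)\,G(y_z(t),p_l),\qquad\lambda_l>0,\quad\sum_l\lambda_l=1 .$$
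The weights are continuous. The points $p_l$, and fixed paths joining them, lie in $\mathcal C(y)$ for all $y$ near the reference curves on that piece. Also fix connecting paths at the partition times. At the two ends, fix paths that match the leader's prescribed positions and are tangent to its prescribed velocities.

Divide each piece into $m$ equal slots. In each slot, let the leader rest at $p_l$ for the fraction $(1-1/m)\lambda_l$ of the time, with $\lambda_l$ evaluated at the start of the slot. It uses the remaining fraction $1/m$ to travel along the fixed paths, matching its prescribed initial and final states.

Near the reference curves, the followers' vector fields are bounded and Lipschitz uniformly in $m$. The time integrals of $G(y_z(t),x_1(t))-\Gamma_z(t)$ tend to zero uniformly as $m\to\infty$. By Grönwall's inequality, the followers' positions, velocities and gains converge to their reference values, uniformly in $t$ and $z$. In particular, the motions are safe for large $m$.

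Let $\Phi(z)$ be the final value of $(y,\dot y)$ minus its target. For a fixed large $m$, the map $\Phi$ is continuous and $|z-\Phi(z)|\le\varepsilon$. Brouwer's theorem, applied to $z\mapsto z-\Phi(z)$, gives a $z$ with $\Phi(z)=0$. ∎

**Theorem 1.** *Let $n\ge2$. There is $r^*>0$, depending only on $n$, $N$, $\alpha$, the masses and the sensing ranges, with the following property. If $r<r^*$, the graph is connected and Assumptions 1–2 hold, then Problem 1 is solvable for every $T>0$, every safe initial state and every gathered final state.*

*Proof.* By Lemma 4, reach a gathered state at a time $t_0<T$. Then apply Lemma 5 on $[t_0,T]$. The potentials, gains and uncertainties affect the sizes and speeds of the maneuvers, but none of the smallness conditions on $r$. ∎

The set of gathered states is invariant under translations. Under the hypotheses of Theorem 1, any agent can therefore be brought to any point of interest at any prescribed time. In particular, the discrete plans of [1] can be executed with the same agent active throughout.

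**Theorem 2.** *Under the hypotheses of Theorem 1, let $\mu_{a,i}=0$ for all followers. Then Problem 1 is solvable for every $T>0$ and every pair of safe states.*

*Proof.* The followers' gains are now constant. Reversing time replaces $\mu_i$, $\hat a_i$ and $f_i(x_i,v_i)$ by $-\mu_i$, $-\hat a_i$ and $f_i(x_i,-v_i)$. This preserves Assumption 2, and Lemmas 1–5 do not use the signs of $\mu_i$ or $\hat a_i$. Hence Theorem 1 also holds for the reversed system.

Fix a gathered state $(x^{\rm g},0)$, and let $(x^{\rm f},v^{\rm f})$ be the target. Steer the initial state to $(x^{\rm g},0)$ in time $T/2$. Steer the reversed system from $(x^{\rm f},-v^{\rm f})$ to $(x^{\rm g},0)$ in time $T/2$. The first trajectory, followed by the time reversal of the second, solves the problem. ∎

Some restriction on the radii is necessary in Theorem 2. Three mutually linked discs with radius $r$ and range $d\in(2r,4r)$ can never be collinear, so they cannot change the orientation of their triangle.

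## V. A THREE-AGENT EXAMPLE

We now show that adaptation can forbid motions that every constant gain permits. Take $N=3$, $\mathcal E=\{\{1,2\},\{1,3\}\}$ and $d_i=d$. For both followers, let $b_i=1$, $f_i=0$, $\bar f_i=1$, $\hat a_i(0)\ge0$ and $\mu_{a,i}=\mu_a$.

Fix $\eta$ with $r<\eta<d/3$. Suppose that $U_{23}$ is constant on $[d,\infty)$, and that $U_{12}$ and $U_{13}$ are nondecreasing on $[2\eta,d)$. The first property always holds in [1]. For the second, take $\beta_{\rm con}(s)=1-(1-s/d^2)^2$ on $[0,d^2]$ in (2), and take $\mu_{\rm col}/\mu_{\rm con}$ small. On $[2\eta,d)$, the derivative of the connectivity term then has a positive lower bound, which dominates the bounded derivative of the collision term.

**Theorem 3.** *In this setting, suppose that $\sqrt{\mu_a}>4\pi(d+2\eta)/\eta^2$ and $|x_2(0)-x_3(0)|\le d+2\eta$. Then every safe trajectory satisfies $|x_2(t)-x_3(t)|<d+3\eta$ at all times, whatever the input.*

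*Proof.* Put $z=x_2-x_3$ and $\rho=d+2\eta$, and suppose that $|z|$ reaches $\rho+\eta$. Then there is an interval $[t_0,t_1]$ such that, with $z_0=z(t_0)$,
$$|z_0|=\rho,\qquad|z(t_1)-z_0|=\eta,\qquad|z|\ge\rho\ \text{ and }\ |z-z_0|\le\eta\ \text{ on }[t_0,t_1].$$
On this interval, the followers exert no force on each other. Each is more than $2\eta$ from the leader, so its barrier force is zero or points toward the leader.

Let $\mathcal K$ be the closed convex cone generated by $\bar B(-z_0,d+\eta)$. Since $x_1-x_2=(x_1-x_3)-z$, the barrier force on agent 2 lies in $\mathcal K$. Likewise, the barrier force on agent 3 lies in $-\mathcal K$. Every $g\in\mathcal K$ satisfies
$$z_0^\top g\le-\sqrt{\rho^2-(d+\eta)^2}\,|g|\le-\eta|g|.\tag{10}$$

Let $p=\operatorname{dist}(v_2,\mathcal K)$ and $k=\mu_2+\hat a_2>0$. For $t'>t$, variation of constants gives
$$v_2(t')\in \exp\Big(-\int_t^{t'}k\Big)v_2(t)+\mathcal K .$$
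Thus $\dot p\le-kp$ almost everywhere. Also, $\dot k=\mu_a|v_2|^2\ge\mu_ap^2$. Therefore
$$\frac{d}{dt}\arctan\frac{\sqrt{\mu_a}\,p}{k}=\frac{\sqrt{\mu_a}\,(k\dot p-p\dot k)}{k^2+\mu_ap^2}\le-\sqrt{\mu_a}\,p .$$
It follows that $\int_{t_0}^{t_1}p\,dt\le\pi/(2\sqrt{\mu_a})$, regardless of the speed at $t_0$. Distance to a convex cone is sublinear, so the displacement of agent 2 is within $\pi/(2\sqrt{\mu_a})$ of $\mathcal K$. The same holds for agent 3 and $-\mathcal K$.

Hence $\Delta=z(t_1)-z_0$ is within $\varepsilon=\pi/\sqrt{\mu_a}$ of $\mathcal K$. By (10),
$$0\le|z(t_1)|^2-\rho^2=2z_0^\top\Delta+\eta^2\le-2\eta(\eta-\varepsilon)+2\rho\varepsilon+\eta^2\le4\rho\varepsilon-\eta^2<0 ,$$
which is a contradiction. ∎

Safe configurations in this example allow $|x_2-x_3|$ to approach $2d$, and both $r$ and $\eta$ may be arbitrarily small. Thus Theorem 2 does not extend to arbitrary adaptation gains. Likewise, Theorem 1 becomes false if the upper bound in (3) is replaced by $(1+\varepsilon)\underline d$ for any fixed $\varepsilon>0$.

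## VI. CONCLUSIONS AND FUTURE WORKS

For sufficiently small spherical agents with scalar masses, the barriers that keep a team safe also let any one member control it, on any connected graph. Constant damping leaves all safe states reachable. Adaptive damping leaves all gathered states reachable, but it can exclude states that are more spread out.

The inputs constructed here are open loop, depend on the model and may be very large. The threshold given by the proof is exponentially small in $N$ or smaller, and it does not cover the ratio $\underline d=4r$ used in the simulation of [1]. The true threshold, general inertia matrices and bounded inputs remain open.

## REFERENCES

[1] C. K. Verginis and D. V. Dimarogonas, "Mode switching decentralized multi-agent coordination under local temporal logic tasks," arXiv:1803.08288, 2018.

[2] M. Guo, J. Tumova, and D. V. Dimarogonas, "Cooperative decentralized multi-agent control under local LTL tasks and connectivity constraints," arXiv:1405.1836, 2014.

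[3] M. Guo, J. Tumova, and D. V. Dimarogonas, "Communication-free multi-agent control under local temporal tasks and relative-distance constraints," *IEEE Trans. Automat. Control*, vol. 61, 2016.

[4] A. Rahmani, M. Ji, M. Mesbahi, and M. Egerstedt, "Controllability of multi-agent systems from a graph-theoretic perspective," *SIAM J. Control Optim.*, vol. 48, 2009.

[5] D. Zelazo and T. Faulwasser, "Differential flatness of nonlinear consensus networks: A graph-theoretic perspective," arXiv:2611.12562, 2026.

[6] A. Sarychev, "Controlling multiparticle system on the line, II: Periodic case," arXiv:0812.0997, 2008.

[7] N. Cuneo and J.-P. Eckmann, "Controlling general polynomial networks," arXiv:1301.1235, 2013.

[8] J. Dorsz and O. Glass, "Exact controllability of the vortex system by means of a single vortex," arXiv preprint, 2022.

[9] L. Mertz, V. Nersesyan, and M. Rissel, "Controllability and exponential mixing in singular interacting particle systems," arXiv:2607.08435, 2026.

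[10] Y. Baryshnikov, P. Bubenik, and M. Kahle, "Min-type Morse theory for configuration spaces of hard spheres," *Int. Math. Res. Not.*, 2014.

[11] R. M. Hardt, "Semi-algebraic local-triviality in semi-algebraic mappings," *Amer. J. Math.*, vol. 102, 1980.
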